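# An Approximation Scheme for Two-Part Private Data Acquisition over All Channels and Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform buys data to estimate a mean. It compensates each user for two Rényi privacy losses: a local loss from her report and a central loss from the published estimate. Fallah, Makhdoumi, Malekian and Ozdaglar gave an approximation scheme for the optimal Bayesian mechanism among linear estimators with Gaussian noise. We remove both restrictions. For every $\delta>0$, we give a truthful polynomial-time mechanism whose cost is within a factor $1+\delta$ of the optimum over all non-interactive channels and all estimators. The guarantee holds for every number of users and every finite Rényi order $\alpha>1$. The larger benchmark matters, since the best linear Gaussian mechanism can cost $\Omega(\sqrt\alpha)$ times the optimum. We also solve the original nonconvex program for linear Gaussian estimators exactly, which reduces the dependence on accuracy from $\mathrm{poly}(1/\delta)$ to $\mathrm{polylog}(1/\delta)$.

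## 1 Introduction

A person who contributes a record to a study is exposed twice. The collector sees what she submits, and the public sees the result. Her concern about each exposure depends on how much she trusts the collector, which only she knows. A collector who pays for both must decide whom to recruit, how to randomize their records, and how to combine the reports. This leads to the following question:

*Can a nearly optimal truthful mechanism be computed when the privacy channels and the estimator are themselves part of the design?*

Fallah et al. [2022a] introduced this model and reduced it to a pointwise optimization problem. Their main algorithmic result, Theorem 3, is a Polynomial Time Approximation Scheme (PTAS) for one family: each record receives Gaussian noise, and the platform publishes a weighted average. They motivate this family with a minimax bound. That bound leaves a gap of order $\alpha$ and involves only local privacy, so it does not compare their mechanism with the unrestricted optimum.

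We obtain a PTAS for the unrestricted optimum from two structural results. If the optimal cost is small relative to the weight on accuracy, a nearly optimal protocol uses randomized response, a weighted sum, and central Gaussian noise. Otherwise, a nearly optimal protocol involves a bounded number of users, regardless of the size of the market. We optimize exactly over a finite menu containing both kinds of protocols, which preserves truthfulness.

Our contributions are the unrestricted PTAS (Theorem 1), an exact algorithm for the linear Gaussian program (Theorem 2), and a separation between the two benchmarks (Proposition 4).

**Related literature:** Paying for differential privacy losses goes back to Ghosh and Roth [2011]. The closest work to ours is Fallah et al. [2022a]. Fallah et al. [2022b] treat central and local pure privacy separately and optimize over linear estimators. Cummings et al. [2023] also use linear estimators, and Anjarlekar et al. [2023] optimize an error bound for logistic regression. We know of no earlier approximation scheme for the two-part problem over arbitrary protocols.

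For given heterogeneous budgets, Chaudhuri et al. [2023] and Aliakbarpour et al. [2025] obtain optimal rates in the central and local models, respectively. Steinberger [2023] and Shvets [2026] obtain sharp constants through Fisher information under a common local constraint, pure and Rényi respectively. Dong et al. [2021] use Fisher information for central privacy. Our lower bound uses this method for both losses at once.

We borrow several other tools. Section 3 combines Myerson [1981], optimization over a fixed range [Nisan and Ronen, 2007], and sampled payments [Archer et al., 2003]. Randomized response is due to Warner [1965]. Lemma 2 resembles the bounds of Nourdin et al. [2013] and uses the zero-bias transform of Goldstein and Reinert [1997]. Section 4.2 draws on the familiar ideas of privacy amplification by sampling and of quantizing a channel's posterior.

## 2 Problem Formulation

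There are $n$ users. Their data $X_i$ are drawn independently from an unknown distribution on $[-1/2,1/2]$ with mean $\theta$. We fix a Rényi order $\alpha\in(1,\infty)$ and a weight $\gamma>0$ on accuracy. The letter $C$ denotes constants that depend only on $\alpha$.

### 2.1 Protocols and their two privacy losses

Let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int (dP/dQ)^\alpha dQ$. This divergence satisfies data processing, is additive over independent coordinates, and dominates the Kullback–Leibler divergence. It is also jointly quasi-convex: a bound valid for every pair $(P_u,Q_u)$ remains valid after mixing over $u$ [van Erven and Harremoës, 2014].

**Definition 1.** In a *protocol*, the platform draws a seed $\omega$, independent of the data, which it shares with the users and does not publish. Given $\omega$, the users independently send randomized reports $\mathcal C_i(x_i,\omega)$. The platform publishes a randomized function $\hat\theta$ of the seed and the reports. An *outcome* $o$ is a protocol with promised levels $0\le\varepsilon_i^{(c)}\le\varepsilon_i^{(l)}<\infty$ such that:

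1. $D_\alpha(\mathcal C_i(x,\omega)\|\mathcal C_i(x',\omega))\le\varepsilon_i^{(l)}$ for all $x,x',\omega$.
2. The laws of $\hat\theta$ on any two datasets differing only in coordinate $i$ have divergence at most $\varepsilon_i^{(c)}$.

We write $\mathrm{MSE}(o)$ for the supremum of $\mathbb E(\hat\theta-\theta)^2$ over data distributions.

A valid local level is always a valid central level. Independent channels correspond to a constant seed. The class of distributions is the one in Theorem 1 of Fallah et al. [2022a], and for their estimators our MSE equals their formula with $\mathrm{VAR}=1/4$.

### 2.2 Mechanisms and the unrestricted benchmark

User $i$ has a private sensitivity $c_i\in[0,1]$. Sensitivities are independent of one another and of the data, with known distribution functions $F_i$ and densities $f_i$ positive on $(0,1)$. A mechanism maps reported sensitivities to an outcome and payments $t_i$. As in Fallah et al. [2022a, Definition 4], the privacy levels are guarantees, and the utility of user $i$ is computed from them:
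$$t_i-c_i\varepsilon_i^{(l)}-(1-c_i)\varepsilon_i^{(c)}.$$
The platform's cost is $\mathbb E[\gamma\,\mathrm{MSE}(o)+\sum_it_i]$. Let $\mathrm{OPT}$ be its infimum over all Bayesian incentive compatible and interim individually rational mechanisms. We keep their regularity condition.

**Assumption 1.** *Each virtual cost $\psi_i(c)=c+F_i(c)/f_i(c)$ is nondecreasing.*

Except in Theorem 2, running times count real arithmetic, elementary functions, random draws and evaluations of $\psi_i$ as single steps.

## 3 From mechanisms to optimization over a fixed menu

Put $\phi_i=\min\{\psi_i(c_i),1\}$ and define
$$V(o,\phi)=\gamma\,\mathrm{MSE}(o)+\sum_{i=1}^n\big(\phi_i\varepsilon_i^{(l)}+(1-\phi_i)\varepsilon_i^{(c)}\big),\qquad J(\phi)=\inf_oV(o,\phi).$$
Publishing $0$ without collecting data shows that $J\le\gamma/4$.

A *menu* is a finite set of outcomes, fixed before the reports, each labeled with an upper bound on its MSE. Let $\bar V$ denote $V$ with that label in place of the MSE.

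The *menu mechanism* selects a minimizer of $\bar V(\cdot,\phi)$ by a deterministic rule depending only on $\phi$. For users with $\phi_i=1$, it then raises the promised central level to the local level. Writing $d_i=\varepsilon_i^{(l)}-\varepsilon_i^{(c)}$ for the final levels, it pays
$$t_i=\varepsilon_i^{(c)}(\mathbf c)+c_id_i(\mathbf c)+(1-c_i)\,d_i(U_i,\mathbf c_{-i}),\qquad U_i\sim\mathrm{Unif}[c_i,1].\tag{1}$$

**Proposition 1.** *Under Assumption 1, $\mathrm{OPT}\ge\mathbb E J(\phi)$. The menu mechanism costs at most $\mathbb E\min_o\bar V(o,\phi)$. Truthful reporting maximizes each user's expected utility whatever the others report, and a truthful user's utility is never negative.*

It remains to construct a menu that approximates $J$ at every $\phi$ and can be searched exactly. All proofs are in the Appendix.

## 4 A near-optimal mechanism for arbitrary channels and estimators

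### 4.1 Randomized response suffices for accurate estimation

Randomized response with parameter $z\in[0,1)$ reports $B\in\{-1,1\}$ with mean $2zx$. Its local privacy level is
$$\ell(z)=\frac1{\alpha-1}\log\frac{H(z)+H(-z)}2,\qquad H(t)=(1+t)^\alpha(1-t)^{1-\alpha}.$$

Fix a small $\eta>0$ and let $M=\lceil n/\eta\rceil$.

**Definition 2.** A *design* consists of $r\in(0,1]\cap M^{-2}\mathbb Z$ and $h_i,z_i\in[0,1)\cap M^{-1}\mathbb Z$ satisfying
$$W:=2\sum_ih_iz_i\ge1-8\eta,\qquad\sum_ih_i^2\le(1-\eta)r,\qquad\max_ih_i\le\eta^3\sqrt r.\tag{2}$$
User $i$ sends a randomized response $B_i$ with parameter $z_i$. The platform publishes
$$\hat\theta=\frac1W\Big(\sum_ih_iB_i+\sigma G\Big),\qquad\sigma^2=r-\sum_ih_i^2,\quad G\sim\mathcal N(0,1).$$
The MSE label is $r/(1-8\eta)^2$. With $s=r-\sum_ih_i^2z_i^2$, the promised levels are
$$\varepsilon_i^{(l)}=\ell(z_i),\qquad\varepsilon_i^{(c)}=\min\Big\{\ell(z_i),\,(1+\eta)\frac{2\alpha h_i^2z_i^2}s\Big\}.$$

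**Proposition 2.** *There is $\eta_0=\eta_0(\alpha)\in(0,1/16]$ such that the following hold for $\eta\le\eta_0$.*

*(a) Every design satisfies its promised levels and its MSE label.*

*(b) For every outcome $o$ with $\mathrm{MSE}(o)\le\eta^8$, some design has local levels no larger than those of $o$, and has MSE label and central levels at most $1+C\eta$ times those of $o$.*

For part (b), we extract weights from an arbitrary estimator by differentiating its mean. Part (a) shows that the combined local noise protects each user almost as well as Gaussian noise of the same variance.

### 4.2 A bounded number of users suffices otherwise

**Proposition 3.** *From $\alpha,\gamma$ and $\eta\in(0,1)$, one can compute an integer $k$ and a finite list of labeled outcomes, each on at most $k$ users, with the following property. For every $n$ and every $\phi\in[0,1]^n$ with $J(\phi)\ge\gamma\eta^8/2$, some listed outcome, run on suitable users, satisfies $\bar V\le(1+\eta)J(\phi)$.*

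The difficulty is that a protocol may collect a little information from each of very many users. We assign their channels at random to a bounded group of helpers. The total local loss is nearly unchanged, and the secrecy of the assignment makes the helpers' total central loss negligible.

### 4.3 Computing the mechanism

---

**Algorithm 1:** The unrestricted two-part mechanism

**Input:** Reported sensitivities $\mathbf c$ and a parameter $\eta$.

1. Compute $\phi_i=\min\{\psi_i(c_i),1\}$.
2. Minimize $\bar V$ over all designs by dynamic programming.
3. For each outcome of Proposition 3 on at most $n$ users, order its roles by decreasing $\varepsilon^{(l)}-\varepsilon^{(c)}$. Assign them to the users in increasing order of $\phi_i$, and evaluate $\bar V$.
4. Select the best outcome found. Set $\varepsilon_i^{(c)}=\varepsilon_i^{(l)}$ whenever $\phi_i=1$.

**Output:** The selected outcome and the payments (1).

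---

**Theorem 1.** *Suppose Assumption 1 holds, and let $\delta\in(0,1)$. For a sufficiently large $C$, Algorithm 1 with $\eta=\delta/C$ has the incentive properties in Proposition 1 and costs at most*
$$(1+\delta)\,\mathrm{OPT}.$$
*It runs in time $f(\alpha,\gamma,\delta)\,n^{O(1)}$ for some function $f$, where the exponent is an absolute constant.*

*Moreover, there is $C'=C'(\alpha)$ such that Step 3 can be omitted whenever $n\ge C'\delta^{-8}$ and $\gamma\ge C'\delta^{-16}$. The mechanism then uses no seed and runs in time $\mathrm{poly}(n,1/\delta)$.*

### 4.4 An exact algorithm for linear Gaussian estimators

We next improve Theorem 3 of Fallah et al. [2022a] within its own class, for any data variance $\mathrm{VAR}\ge0$. Their Problem (7) is to minimize
$$\gamma\mathrm{VAR}\sum_iw_i^2+\frac{\gamma\alpha}2S+\frac1S\sum_i(1-\psi_i)w_i^2+\sum_i\psi_iy_i,\qquad S=\sum_i\frac{w_i^2}{y_i},\tag{3}$$
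over probability vectors $w$ and $y\ge0$, with $0/0=0$. Here $\psi_i=\psi_i(c_i)$, which is positive almost surely.

**Theorem 2.** *Suppose all $\psi_i>0$. A global minimizer of (3) lies among $O(n^2)$ candidates given by the roots of at most $n$ univariate polynomials of degree $O(n)$. If $\alpha,\gamma,\mathrm{VAR}$ and the $\sqrt{\psi_i}$ are rational, it can be computed exactly, in algebraic numbers, in polynomial time. If only $\alpha,\gamma,\mathrm{VAR}$ and the $\psi_i$ are rational, a $(1+\delta)$-approximation takes time polynomial in the input length and $\log(1/\delta)$.*

The theorem also covers optima that give some users zero weight. The earlier proof argues that such optima do not occur, but Appendix A.1 exhibits one.

## 5 Conclusion

The two-part data acquisition problem admits a truthful PTAS without restrictions on the estimator or the noise. The function $f$ in Theorem 1 comes from exhaustive search and is very large. We do not know whether a fully polynomial scheme exists for all $n$ and $\gamma$, or whether the seed can always be avoided. Interactive protocols and cryptographic aggregation are outside our benchmark.

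# A Additional results and proofs

## A.1 Two illustrative examples

The first example measures the loss from the earlier restriction. Let $\mathrm{OPT}_G$ be the optimal cost among weighted averages of Gaussian reports.

**Proposition 4.** *For every $n$ and $z\in(0,1)$, the supremum of $\mathrm{OPT}_G/\mathrm{OPT}$ over $\gamma$ and priors satisfying Assumption 1 is at least $\sqrt{2\alpha z^2/\ell(z)}$. In particular, it is at least $\sqrt{\alpha/(2\log3)}$, and it exceeds $1.11$ when $\alpha=2$.*

*Proof.* Take $\gamma=4n^2z^2\ell(z)$. Ask everyone for randomized response with parameter $z$, promise both levels equal to $\ell(z)$, and pay $\ell(z)$. The estimate $\sum_iB_i/(2nz)$ has MSE at most $1/(4nz^2)$. Hence $\mathrm{OPT}\le2n\ell(z)$.

By Cauchy–Schwarz, a weighted average of Gaussian reports with total local level $E$ has MSE at least $\alpha/(2E)$. Thus
$$V\ge\frac{\gamma\alpha}{2E}+E\min_i\phi_i\ge\sqrt{2\gamma\alpha\min_i\phi_i}.$$
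The proof of Proposition 1 shows that a mechanism costs at least its expected $V$. Take $F_i(c)=c^p$ and let $p\to\infty$. Then $\min_i\phi_i\to1$ in probability, so $\liminf\mathrm{OPT}_G\ge\sqrt{2\gamma\alpha}$. This gives the ratio. The special cases follow from $\ell(1/2)\le\log3$ and, for $\alpha=2$, from $\ell(2^{-1/2})=\log5$. ∎

The second example has a zero weight. Take $n=2$, $\gamma=1$, $\alpha=2$, $\mathrm{VAR}=1/4$ and $\psi_1=\psi_2=2$. By (10) below, the best value of (3) for given weights is
$$\tfrac14(1-2p)+2\sqrt{1+2p},\qquad p=w_1w_2\in[0,1/4].$$
This increases in $p$, so the optimum is $9/4$ and uses one user. Algorithm 1 of Fallah et al. [2022a] assigns equal weights here, at a cost above $2.57$.

## A.2 Proofs

Given a protocol, let each user first replace $x_i$ by a random point of $\{\pm1/2\}$ with mean $x_i$. This does not increase the worst-case MSE. By quasi-convexity, privacy levels valid on binary datasets then hold on all datasets. Designs already have this form, so we use binary data in proving Propositions 2 and 3.

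### Proof of Proposition 1

The utility of user $i$ is $(t_i-\varepsilon_i^{(c)})-c_id_i$, with $d_i\ge0$. Under incentive compatibility, Myerson's envelope formula gives interim utility $u_i(c)=u_i(1)+\int_c^1\bar d_i$, where $\bar d_i$ is the interim value of $d_i$. Taking expectations and exchanging integrals gives
$$\mathbb Et_i=u_i(1)+\mathbb E[\varepsilon_i^{(c)}+\psi_i(c_i)d_i].\tag{4}$$
Since $u_i(1)\ge0$ and $\psi_id_i\ge\phi_id_i$, every feasible mechanism costs at least $\mathbb EV\ge\mathbb EJ$.

Now consider the menu mechanism with the other reports fixed. Let $o,o'$ be minimizers at $\phi_i<\phi_i'$. Adding their optimality inequalities gives $d_i(o')\le d_i(o)$. Equal values of $\phi_i$ give the same outcome, and at $\phi_i=1$ the mechanism sets $d_i=0$. Hence $d_i$ is nonincreasing in the report.

Under (1), a user of type $c$ who reports $c'$ has expected utility
$$(c'-c)d_i(c')+\int_{c'}^1d_i\le\int_c^1d_i,$$
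with equality at $c'=c$. Her realized utility when truthful is $(1-c)d_i(U_i)\ge0$. Finally, (4) holds with $u_i(1)=0$. After the central levels are raised, it shows that the cost is $\mathbb EV(o,\phi)\le\mathbb E\bar V(o,\phi)$. ∎

### Two auxiliary lemmas

Since $H(t)=(1+t)e^{2(\alpha-1)\operatorname{artanh}t}$, we have
$$H(t)=\sum_{j\ge0}b_jt^j\quad(|t|<1),\qquad b_j\ge0,\quad b_0=1,\quad b_2=2\alpha(\alpha-1).\tag{5}$$
In particular, $\ell$ is an increasing bijection from $[0,1)$ to $[0,\infty)$.

**Lemma 1.** *Let $p_+,p_-$ be probability laws whose divergences in both directions are at most $\ell(z)$.*

*(a) The family $(\frac12+\theta)p_++(\frac12-\theta)p_-$ has Fisher information at most $4z^2/(1-2|\theta|)\le2\ell(z)/(1-2|\theta|)$.*

*(b) If $p_\pm$ have means $\mu_\pm$ and variances $v_\pm$, then $(\mu_+-\mu_-)^2\le2(v_++v_-)z^2/(1-z^2)$.*

*Proof.* Let $\bar p=(p_++p_-)/2$ and write $dp_\pm=(1\pm T)d\bar p$. With expectations under $\bar p$, averaging the two divergence constraints gives
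$$\sum_jb_{2j}\mathbb ET^{2j}\le\sum_jb_{2j}z^{2j}.$$
Jensen's inequality implies $\mathbb ET^2\le z^2$.

The Fisher information equals $4\mathbb E[T^2/(1+2\theta T)]$. Comparison with Kullback–Leibler divergence gives $\ell(z)\ge z\log\frac{1+z}{1-z}\ge2z^2$. This proves (a).

For $Y\sim\bar p$, we have $\mu_+-\mu_-=2\operatorname{Cov}(Y,T)$ and $\operatorname{Var}Y=(v_++v_-)/2+(\mu_+-\mu_-)^2/4$. Cauchy–Schwarz and rearrangement give (b). ∎

**Lemma 2.** *Let $Y=\sum_j\xi_j+\sigma G$ have independent summands, where $G$ is standard normal, $\mathbb E\xi_j=0$ and $|\xi_j|\le b\le\sigma$. Its density $q$ satisfies*
$$I(q):=\int\frac{(q')^2}q\le\frac1{\operatorname{Var}Y}+C\frac{b^2}{\sigma^4}.$$

*Proof.* Put $Z=\sum_j\xi_j$, $v_j=\mathbb E\xi_j^2$, $v=\sum_jv_j$ and $\nu=v+\sigma^2$. The score $\rho=-q'(Y)/q(Y)$ equals $\mathbb E[G\mid Y]/\sigma$. Thus $\mathbb E[Y\rho]=1$ and $I(q)-1/\nu=\|\rho-Y/\nu\|_2^2$.

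For bounded $f$, let $g(x)=\mathbb Ef(x+\sigma G)$. Then $g'(x)=\mathbb E[Gf(x+\sigma G)]/\sigma$, so
$$\mathbb E[(\nu\rho-Y)f(Y)]=v\,\mathbb Eg'(Z)-\mathbb E[Zg(Z)].$$
For $v_j>0$, let $\xi_j^*$ be the product of a uniform variable on $[0,1]$ and an independent variable with law $x^2\,\mathbb P(\xi_j\in dx)/v_j$. Take it independent of everything else. The fundamental theorem of calculus gives
$$\mathbb E[\xi_jg(Z)]=v_j\mathbb Eg'(Z+\sigma t_j),\qquad t_j=(\xi_j^*-\xi_j)/\sigma,\quad|t_j|\le2b/\sigma.$$
Since $G$ is independent of $(Z,t_j)$, shifting it yields
$$\mathbb E[g'(Z)-g'(Z+\sigma t_j)]=\frac1\sigma\mathbb E\Big[f(Y)\big(G-(G-t_j)e^{t_jG-t_j^2/2}\big)\Big].$$
For $|t|\le2$, differentiation in $t$ shows that $\|G-(G-t)e^{tG-t^2/2}\|_2\le C|t|$. Cauchy–Schwarz and summation over $j$ now give
$$|\mathbb E[(\nu\rho-Y)f(Y)]|\le Cvb\sigma^{-2}\|f(Y)\|_2.$$
Bounded functions are dense in $L^2$ and $v\le\nu$. Hence $\|\rho-Y/\nu\|_2\le Cb/\sigma^2$. ∎

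### Proof of Proposition 2

**Part (a).** The estimate is unbiased with variance at most $r/W^2$, and the local levels hold by definition. It remains to check the second term in the central level. Note that $\eta r\le\sigma^2\le s\le r$.

Fix user $i$ and the other users' binary data. Write $h=h_i$ and $z=z_i$, and let $q$ be the density of $Y_0=\sum_{j\ne i}h_jB_j+\sigma G$. Its variance is $s-h^2(1-z^2)\ge(1-\eta^5)s$. After centering, Lemma 2 with $b=2\eta^3\sqrt r$ gives
$$I(q)\le(1+C\eta^4)/s.$$

Let $q_\pm(y)=q(y\mp h)$, $\bar q=(q_++q_-)/2$ and $T=(q_+-q_-)/(q_++q_-)$. The laws of $W\hat\theta$ for $x_i=\pm1/2$ have densities $\bar q(1\pm zT)$. Under $\bar q$ we have $\mathbb ET=0$. By (5) and $\log x\le x-1$, their divergence in either direction is at most
$$2\alpha z^2\mathbb ET^2+\frac{z^3}{\alpha-1}\sum_{j\ge3}b_j\mathbb E|T|^j.\tag{6}$$
For the first term,
$$\mathbb ET^2\le\|\sqrt{q_+}-\sqrt{q_-}\|_2^2\le4h^2\|(\sqrt q)'\|_2^2=h^2I(q).$$

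For the second, let $B$ be an independent fair sign and put $\kappa=h/\sigma\le\eta^{5/2}$. Then $T$, evaluated at $hB+Y_0$, is $\mathbb E[B\mid hB+Y_0]$. It is therefore a conditional expectation of
$$T_0=\mathbb E[B\mid hB+\sigma G]=\tanh(\kappa^2B+\kappa G),$$
so $\mathbb E|T|^j\le\mathbb E|T_0|^j$. Considering $t\le1/2$ and $t>1/2$ separately gives $\sum_{j\ge3}b_jt^j\le Ct^3H(t)$ on $[0,1)$. Also, $H(\tanh x)\le2e^{2(\alpha-1)x}$ for $x\ge0$. The sum in (6) is thus at most $C\kappa^3$.

Since $\kappa^3\le\eta^{3/2}h^2/s$, expression (6) is at most $(1+C\eta^{3/2})\,2\alpha h^2z^2/s$. This proves (a) for small $\eta_0$.

**Part (b).** Write $R=\mathrm{MSE}(o)$, and let $g(\theta)=\mathbb E_\theta\hat\theta$ for binary data with mean $\theta$. This is a polynomial with $|g(\theta)-\theta|\le\sqrt R$. By the mean value theorem, some $\theta\in[-\eta,\eta]$ satisfies $g'(\theta)\ge1-\sqrt R/\eta$. Fix this $\theta$ and put
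$$w_i=\mathbb E[\hat\theta\mid X_i=\tfrac12]-\mathbb E[\hat\theta\mid X_i=-\tfrac12].$$
This is the derivative of $\mathbb E\hat\theta$ in the mean of user $i$ alone. Hence $\sum_iw_i=g'(\theta)\ge1-\eta^3$.

Define $z_i,u_i$ by $\ell(z_i)=\varepsilon_i^{(l)}$ and $\ell(u_i)=\varepsilon_i^{(c)}$. Let $R'=R/(1-2\eta)$ and $\nu=\mathbb E\operatorname{Var}(\hat\theta\mid X_1,\dots,X_n)$. We claim that
$$\sum_i\frac{w_i^2}{4z_i^2}\le R',\qquad\nu+\frac14\sum_iw_i^2\le R',\qquad\frac{w_i^2}4\le\frac\nu{1-2\eta}\cdot\frac{u_i^2}{1-u_i^2}.\tag{7}$$
Users with $z_i=0$ have $w_i=0$ and are omitted from the first sum.

- For the first inequality, consider the score of report $i$ with respect to its user's mean, given the seed. These scores are conditionally centered and independent, hence orthogonal. The $i$-th has covariance $w_i$ with $\hat\theta$, and Lemma 1(a) bounds its second moment by $4z_i^2/(1-2\eta)$. Apply Bessel's inequality and $\operatorname{Var}\hat\theta\le R$.
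- For the second, $\operatorname{Cov}(\mathbb E[\hat\theta\mid X],X_i)=(\frac14-\theta^2)w_i$. Bessel's inequality and the law of total variance give $R\ge\nu+(\frac14-\theta^2)\sum_iw_i^2$.
- For the third, apply Lemma 1(b) to the output laws with $X_{-i}$ fixed, and average over $X_{-i}$. Use Jensen's inequality and $\nu\ge(\frac12-\eta)\mathbb E(v_++v_-)$.

Set $h_i=w_i/(2z_i)$ when this number lies in $(0,\eta^3\sqrt{R'}]$, and set $h_i=0$ otherwise. By the first inequality in (7), the discarded positive weights total at most $2\sqrt{R'}/\eta^3\le3\eta$. Hence $2\sum_ih_iz_i\ge1-4\eta$. With $r=R'/(1-\eta)$, the other two conditions in (2) also hold.

The second inequality in (7) gives $s\ge\nu$. Put $x=h_i^2z_i^2/s\le\eta^5$ and $x'=(1-2\eta)x$. The third inequality gives $u_i^2\ge x'/(1+x')$. Therefore, by (5),
$$\varepsilon_i^{(c)}\ge\frac1{\alpha-1}\log\Big(1+2\alpha(\alpha-1)\frac{x'}{1+x'}\Big)\ge(1-C\eta)\frac{2\alpha h_i^2z_i^2}s.$$

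Finally, round $h_i,z_i$ down and $r$ up to their grids. The value of $W$ falls by at most $4n/M\le4\eta$, so (2) holds. No promised level increases. Before rounding, Cauchy–Schwarz gives $r\ge W^2/(4n)\ge1/(16n)$, so $r$ grows by a factor of at most $1+16\eta^2$. This is the required design. ∎

### Proof of Proposition 3

Put $\lambda=\gamma\eta^8/2$ and $\tau=\eta\lambda/(7(1+\gamma))$. Order the users so that $\phi_1\le\dots\le\phi_n$. Start with an outcome satisfying $V\le\min\{\gamma/4,J+\tau\}$. Every constant chosen below depends only on $\alpha,\gamma,\eta$.

**Step 1: bounding the total local loss.** Let $k_0=\lceil(2(\gamma\alpha+1)/\lambda)^2\rceil$, and suppose $n\ge k_0$. Consider averaging Gaussian reports from the first $k_0$ users, each with local level $\varepsilon=k_0^{-1/2}$ and noise variance $\alpha/(2\varepsilon)$. Each central level is $\varepsilon/k_0$, so
$$\lambda\le J\le\frac\gamma{4k_0}+\frac{\gamma\alpha}{2k_0\varepsilon}+k_0\varepsilon\phi_{k_0}+\varepsilon\le\frac\lambda2+\sqrt{k_0}\,\phi_{k_0}.$$
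Thus $\phi_{k_0}\ge\lambda/(2\sqrt{k_0})$. Since our starting outcome has $V\le\gamma/4$,
$$\sum_{i>k_0}\varepsilon_i^{(l)}\le B:=\max\{1,\gamma\sqrt{k_0}/(2\lambda)\}.\tag{8}$$
For $n<k_0$, this holds trivially.

**Step 2: making the output finite.** Let $q=\lceil1/\tau\rceil$, and let $\Gamma$ be the grid of spacing $1/q$ on $[-1/2,1/2]$. Round the estimate to the nearest point of $\Gamma$. With probability $1/q$, replace it by a uniform point of $\Gamma$.

The privacy levels remain valid, and the MSE increases by at most $2\tau$. The squared error now lies in $[0,1]$. On every dataset, each output has probability at least $p_0=1/(q(q+1))$.

On pairs of laws on $\Gamma$ with all masses at least $p_0/2$, the function $D_\alpha$ is smooth. It and its first derivatives vanish on the diagonal. Hence, for a computable $\Lambda$, it is $\Lambda$-Lipschitz in each argument in total variation, and
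$$D_\alpha(P\|Q)\le\Lambda\,\mathrm{TV}(P,Q)^2.\tag{9}$$

**Step 3: reducing the number of users.** Set $\beta=\tau^2/B$ and $K=\sqrt{B/\beta}$. Choose an integer $m$, and then $\zeta>0$, so that
$$m\ge\max\{K^2/\tau^2,\ \Lambda(K+2)^2/\tau\},\qquad m\zeta\le\tau,\qquad\pi:=m^2\zeta B/\tau^2\le\min\{\tau,1/m\}.$$
Call user $i$ *light* if $i>k_0$ and $\varepsilon_i^{(l)}\le\zeta$, and *heavy* otherwise. By (8), there are at most $k_0+B/\zeta$ heavy users. Put $k=k_0+\lceil B/\zeta\rceil+m$. If there are at most $m$ light users, go to Step 4.

Otherwise, let the *helpers* be the $m$ light users with the smallest $\phi_i$. Let $E\le B$ be the total local level of the light users. Enlarge the seed with independent choices that assign each light channel to a uniformly random helper. With probability $\beta$, that channel is fed a fresh uniform point of $\{\pm1/2\}$. Otherwise, it is fed the helper's datum.

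Each helper reports the outputs of her assigned channels, and heavy users behave as before. The platform applies the estimator of Step 2. There is one exception: if the local levels assigned to any helper total more than $(E+\tau)/m$, the protocol aborts, collects nothing, and publishes a uniform point of $\Gamma$.

Each helper's load has mean $E/m$ and variance at most $\zeta E/m$. By Chebyshev's inequality and a union bound, the abort probability is at most $\pi$. Light users who are not helpers now have both levels zero. We bound the other changes in turn.

*Heavy users.* Their local levels are unchanged. Condition on the new seed choices and on the helpers' data. The protocol then either aborts or runs the old protocol with fixed light inputs. By quasi-convexity, their central levels remain valid.

*Helpers' local losses.* By additivity, each helper has local level $(E+\tau)/m$. Let $\bar\phi\le1$ be the largest $\phi_i$ among the helpers. Their new local cost is at most $\bar\phi(E+\tau)$. The light users' old local cost was at least $\bar\phi(E-m\zeta)$. The increase is at most $2\tau$.

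*Estimation error.* Fix the heavy data. Let $P_t$ be the output law from Step 2 when the light inputs are independent with mean $t$. Lemma 1(a), additivity of Fisher information given the seed, and Cauchy–Schwarz give
$$\mathrm{TV}(P_t,P_{t'})\le\frac12\left|\int_t^{t'}\sqrt{\frac{2B}{1-2|x|}}\,dx\right|.$$
Consequently, for all $t,t'\in[-1/2,1/2]$,
$$\mathrm{TV}(P_t,P_{(1-\beta)t})\le\sqrt{B\beta}=\tau,\qquad\mathrm{TV}(P_{(1-\beta)t},P_{(1-\beta)t'})\le K|t-t'|.$$
If the helpers' data have average $\bar x$, the new output law without the abort rule is exactly $P_{(1-\beta)\bar x}$. Since $\mathbb E|\bar X-\theta|\le1/(2\sqrt m)$, the MSE increases by at most $\pi+\tau+K/(2\sqrt m)\le3\tau$.

*Helpers' central losses.* Changing one helper's datum moves $\bar x$ by $1/m$. It therefore moves the output law by at most $K/m+2\pi\le(K+2)/m$ in total variation. All output masses are still at least $p_0$. By (9), the helpers' exact central levels total at most $\Lambda(K+2)^2/m\le\tau$.

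This step leaves at most $k$ users and increases $V$ by at most $3\gamma\tau+3\tau$.

**Step 4: making the list finite.** Fix a seed and a user, and write her two report laws as $dp_\pm=(1\pm T)d\bar p$. Partition $[-1,1]$ into $L$ equal intervals. The user now reports only the interval containing $T$. The platform resamples the original report from $\bar p$ conditioned on that interval, using an arbitrary report if the interval has mass zero. Under either input, the total variation error is at most
$$\tfrac12\,\mathbb E_{\bar p}\big|T-\mathbb E_{\bar p}[T\mid\text{interval}]\big|\le1/L.$$

Next, replace the reported interval by a uniform one with probability $1/L$. Neither change increases local losses, and all channel probabilities are now at least $1/L^2$. For $D\ge2L^2$, round them to multiples of $1/D$, moving each by at most $1/D$. Because the probabilities stay bounded away from zero, local losses change by $O_{\alpha,L}(1/D)$.

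Put the platform's remaining randomness into the seed. Each seed now specifies at most $k$ rounded channels and a map from report vectors to $\Gamma$. There are finitely many such specifications. Round their distribution to multiples of $1/D'$ without enlarging its support.

On every dataset, these changes move the output law in total variation by at most
$$2k/L+O_{k,L}(1/D)+O_{k,L,D,q}(1/D').$$
Choose $L,D,D'$ successively large. By the Lipschitz property in Step 2, we can ensure that the MSE grows by at most $\tau$ and every privacy level by at most $\tau/k$.

The list consists of all protocols of this finite form on at most $k$ users, with their exact privacy levels. The MSE of each is the maximum of an explicit polynomial on $[-1/2,1/2]$. Label it with an upper bound accurate to $\tau$. Adding the losses from all steps gives
$$\bar V\le J+7\gamma\tau+5\tau\le J+\eta\lambda\le(1+\eta)J.\qquad∎$$

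### Proof of Theorem 1

The menu consists of all designs and all assignments of listed outcomes to distinct users. It does not depend on the reports.

If $J(\phi)<\gamma\eta^8/2$, every outcome with $V$ sufficiently close to $J$ has MSE at most $\eta^8$. All coefficients in $V$ are nonnegative, so Proposition 2 gives $\min\bar V\le(1+C\eta)J$. Otherwise, Proposition 3 gives the same bound. Taking $\eta$ to be a sufficiently small multiple of $\delta$, Proposition 1 proves the cost and incentive claims, provided Algorithm 1 minimizes exactly.

For Step 2 of the algorithm, enumerate $r\in M^{-2}\mathbb Z$ and $s\in M^{-4}\mathbb Z$ in $(0,1]$. Given these values, the cost of user $i$ depends only on $(h_i,z_i)$, for which there are at most $M^2$ choices with $h_i\le\eta^3\sqrt r$. Process the users in order, storing the least cost for each value of
$$\Big(\sum h_iz_i,\ \sum h_i^2,\ \sum h_i^2z_i^2\Big).$$
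These sums are multiples of $M^{-2},M^{-2},M^{-4}$ and are bounded by $n,1,1$ for any design. At the end, keep the states that satisfy (2) and $\sum h_i^2z_i^2=r-s$. This finds the best design, if one exists, in time $\mathrm{poly}(n,1/\eta)$.

For Step 3, an assignment affects $\bar V$ only through $\sum_i\phi_id_i$, where $d_i\ge0$. The stated assignment is optimal by the rearrangement inequality. The size of the list is independent of $n$, and the payments require $n$ further runs. This proves the running time.

For the last claim, let $j=\lceil8\eta^{-8}\rceil$. If $n\ge j$, randomized response with $z=1/2$ on $j$ users gives $J\le\gamma/j+j\log3$. If also $\gamma\ge8j\eta^{-8}\log3$, then $J\le\gamma\eta^8/4$ for every $\phi$. In that case the designs alone suffice. ∎

### Proof of Theorem 2

Put $a_i=\sqrt{\psi_i}$ and sort so that $a_1\le\dots\le a_n$. Cauchy–Schwarz gives $S\sum_i\psi_iy_i\ge(a^\top w)^2$. For any $w$ and $S>0$, equality is attained by
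$$y_i=\frac{w_i\,a^\top w}{a_iS},$$
which satisfies $\sum_iw_i^2/y_i=S$. Thus (3) is equivalent to
$$\min_{w,\,S>0}\ \frac{\gamma\alpha}2S+\frac{w^\top A(S)w}S,\qquad A_{ii}(S)=1+\gamma\mathrm{VAR}\,S,\quad A_{ij}(S)=a_ia_j\ \ (i\ne j).\tag{10}$$
Since $w^\top A(S)w\ge1/n$ on the simplex, the minimum is attained. Choose a minimizer $(w^*,S^*)$ with the smallest support.

Suppose $i<j$ and $w_i^*<w_j^*$. Exchanging these weights affects only the term $2(a_iw_i+a_jw_j)\sum_{l\ne i,j}a_lw_l$ of the quadratic form, and does not increase it. We may therefore assume that the support is $\{1,\dots,k\}$. Let $A_k$ be the corresponding principal submatrix.

Optimality on this face implies that $A_k(S^*)w^*$ is a multiple of $\mathbf1$, and that $A_k(S^*)$ is positive semidefinite on $\mathbf1^\perp$. It is in fact positive definite there. Otherwise, moving along a null direction would preserve the objective until a coordinate vanished, contradicting minimal support. Hence the system
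$$A_k(S)w=\mu\mathbf1,\qquad\mathbf1^\top w=1$$
is nonsingular at $S^*$. By Cramer's rule, its solution $(w^{(k)}(S),\mu_k(S))$ consists of rational functions of degree at most $k$.

Near $S^*$, the vector $w^{(k)}(S)$ is positive and has objective value
$$\Phi_k(S)=\gamma\alpha S/2+\mu_k(S)/S.$$
Therefore $\Phi_k'(S^*)=0$.

No $\Phi_k$ is constant. If $\mathrm{VAR}=0$, then $\mu_k$ is constant. If $\mathrm{VAR}>0$, then for large $S$ the matrix $A_k(S)$ is positive definite, so $0\le\mu_k(S)\le1+\gamma\mathrm{VAR}\,S$. In both cases $\Phi_k(S)\to\infty$. Thus the numerator of $\Phi_k'$ is a nonzero polynomial of degree $O(k)$.

For each $k$ whose system is not identically singular, list the positive roots of this polynomial at which the system is nonsingular and $w^{(k)}(S)\ge0$. Every listed candidate is feasible, and one is optimal. There are $O(n^2)$ candidates in total.

For rational inputs, the required operations are determinants of matrices of univariate polynomials, real root isolation, sign evaluation at roots, and comparison of real algebraic numbers. Each takes time polynomial in the dimensions, degrees and coefficient lengths [Basu et al., 2006].

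If only the $\psi_i$ are rational, replace each $a_i$ by a rational number in $[a_i,(1+\delta/3)a_i]$. This multiplies every objective value in (10) by a factor between $1$ and $1+\delta$. Solve the perturbed problem exactly, and define $y$ from its solution $(w,S)$ using the original $a_i$. The perturbed inputs have length polynomial in the original input length and $\log(1/\delta)$, which completes the proof. ∎
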